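# Minimax Rates and Supremum Norm Posterior Contraction for Multivariate Regression on Designs of Given Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression on $[0,1]^d$ under the least favorable design of star discrepancy at most $\Delta_n$, where $(\log n)^{2d}/n\ll\Delta_n\le n^{-\delta}$ for some $\delta>0$. The function class is defined by bounds on any finite, downward closed set of partial derivatives that includes those of first order. For Gaussian errors, the minimax $L_2$- and $L_\infty$-risks are $n^{-1/(2+\beta_0)}+\Delta_n^{1/\beta}$ up to logarithmic factors. Here $\beta_0$ is the effective ratio of dimension to smoothness, and $\beta$ is the largest sum of such ratios over all splits of the covariates into two groups. A conjugate Gaussian spline prior attains this rate. In some interaction models, designs of nearly minimal discrepancy can be polynomially worse than random designs. We also settle when the $L_\infty$-rates of Yoo and Ghosal for $D^rf$ are optimal over the Hölder space and the fixed designs that they allow. This happens exactly when $r$ has at most one nonzero entry and either $d\le2$ or at most one smoothness index exceeds one. In every other case our posterior is polynomially faster under their assumptions.

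## 1. Introduction

Suppose that we observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
at fixed points $X_i\in[0,1]^d$, with independent errors. A common way to require that the points be well spread is to bound their discrepancy
$$\operatorname{disc}(X)=\sup_{x\in[0,1]^d}|G_n(x)-G(x)|,$$
where $G_n$ is their empirical distribution function and $G$ is a fixed distribution function. For uniform $G$ this is the star discrepancy, a standard criterion for uniform designs [8]. We ask what such a bound guarantees for the estimation of $f$ and its partial derivatives.

The question comes from Yoo and Ghosal [19]. They put a Gaussian prior on $J$ tensor-product B-splines, assume $\operatorname{disc}(X)=o(1/J)$, and derive posterior contraction rates that are minimax for the usual anisotropic Hölder class. The space that they define is generally smaller than that class. For a common smoothness index $\alpha$ and $d\ge2$, its norm controls some mixed derivatives of total order $2\alpha-1$. This leaves room for faster rates, but only if the design condition is strong enough for the extra smoothness to be used.

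Under favorable designs, the rates for Hölder classes and for additive and interaction models go back to Stone [15, 16, 17]. Mixed smoothness was treated by Neumann [12] and Lin [10]. Migliorati and Nobile [11] used the Koksma–Hlawka inequality to give sufficient conditions for stable polynomial least squares at low-discrepancy points. The closest lower bound is due to Byrenheid, Kämmerer, Ullrich and Volkmer [4]. They showed that noiseless sampling on a lattice gives only half of the optimal exponent in Sobolev spaces of mixed smoothness, because two waves along different axes coincide on the lattice. Their matching upper bounds use specially constructed lattices. We borrow both the Koksma–Hlawka approach and the idea of two cancelling waves. To our knowledge, the minimax risk as a function of the discrepancy has not been determined for these classes.

A simple example shows the mechanism. The additive function
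$$N^{-\alpha}\{\sin(2\pi Nx_1)+\sin(2\pi Nx_2)\}$$
has bounded derivatives up to order $\alpha$ and vanishes on the lines $N(x_1+x_2)\in\mathbb Z$. The uniform distribution on these lines has discrepancy at most $N^{-2}$. A design of discrepancy $\Delta$ can therefore hide an additive function of size $\Delta^{\alpha/2}$.

In this paper we show that, for estimating $f$, two waves in complementary groups of variables are the worst obstruction up to logarithmic factors, whichever derivatives are bounded. The risk is
$$n^{-1/(2+\beta_0)}+\Delta_n^{1/\beta},\qquad \beta=\max_S\{\beta(S)+\beta(S^c)\},$$
where $\beta(S)$ is the ratio of dimension to smoothness for the variables in $S$. One Gaussian prior attains this rate on all designs of discrepancy at most $\Delta_n$.

Applied to the assumptions of [19] with a common index $\alpha$, this shows that their exponent $\alpha/(2\alpha+d)$ for $f$ is optimal when $d=2$, because of the design. When $d\ge3$, the optimal exponent is $(2\alpha-1)/(4\alpha-2+d)$.

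The class and $\Delta_n$ are treated as known, and in general we do not identify the powers of $\log n$. The design lower bound is for uniform $G$. For derivatives, our bounds match under condition (4.1) below, and we leave the exact exponent open otherwise. The classification of when the rates of [19] are optimal does not need that condition.

Section 2 gives the notation and assumptions, and Section 3 the prior. Section 4 states the general bounds. Section 5 applies them to particular classes. Proofs are in Section 6, and three lemmas on designs and splines are in the Appendix.

## 2. Assumptions and preliminaries

Write $[d]=\{1,\dots,d\}$ and $L=\log_2n$, and let $e_k$ be the $k$th unit vector. For $j,j'\in[0,\infty)^d$ and $S\subset[d]$, put $j_S=\sum_{k\in S}j_k$ and $|j|=j_{[d]}$. Let $j\vee j'$ be the coordinatewise maximum and $1_S$ the indicator vector of $S$. Norms $\|\cdot\|_p$ refer to Lebesgue measure. Constants in $\lesssim$ do not depend on $n$, on the design or on the true function. All statements are for large $n$.

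**Definition 2.1.** Let $A\subset\mathbb N_0^d$ be finite and downward closed, with $e_1,\dots,e_d\in A$. Let $1\le m\le d$ and $R>0$. The class $\mathcal F$ consists of the functions $f$ on $[0,1]^d$ that are sums of continuous functions of at most $m$ variables and whose weak derivatives satisfy $\|D^af\|_\infty\le R$ for all $a\in A$.

For $m=d$ there is no restriction on interactions. Define
$$h(j)=\max_{a\in A}a\cdot j$$
if $j$ has at most $m$ nonzero entries, and $h(j)=\infty$ otherwise. The set $K=\{j\ge0:h(j)\le1\}$ is compact and downward closed. Put
$$\beta(S)=\max_{j\in K}j_S,\qquad \beta_0=\beta([d]),\qquad \beta=\max_{j,j'\in K}|j\vee j'|=\max_{S\subset[d]}\{\beta(S)+\beta(S^c)\}.\tag{2.1}$$
Thus $\beta_0\le\beta\le2\beta_0$. For $r\in\mathbb N_0^d$, put
$$\nu(r)=\max_{j\in K}r\cdot j,\qquad \tau(r)=\tfrac12-\max\{r\cdot j+\tfrac12|j|:\ j\ge0,\ 2h(j)+|j|\le1\}.\tag{2.2}$$
We call $r$ *admissible* if $r=0$, or if $m=d$ and $\nu(r)<1$. By homogeneity, $\tau(r)>0$ for admissible $r$, and $\tau(0)=1/(2+\beta_0)$.

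Throughout, $\Delta_n$ is a sequence such that
$$n\Delta_n/(\log n)^{2d}\to\infty,\qquad \Delta_n\le n^{-\delta}\ \text{ for some }\delta>0.\tag{2.3}$$

**Assumption 1.** The data follow (1.1) with true function $f_0\in\mathcal F$ and i.i.d. centered sub-Gaussian errors of variance $\sigma_0^2>0$. The distribution $G$ has a positive continuous density $g$ on $[0,1]^d$, and $\operatorname{disc}(X)\le\Delta_n$.

Expectation under this model is written $\mathrm E_0$. The symbol $\ell_n$ denotes a factor that may change from line to line. It is always $n^{o(1)}$, and it is at most a power of $\log n$ when $G$ is uniform.

## 3. Prior and posterior conjugacy

Fix $q$ such that no entry of any $a\in A$ exceeds $q-2$. Then $e_k/(q-2)\in K$, so the entries of an admissible $r$ are also at most $q-2$.

Let $P_l$ be the orthogonal projection of $L_2[0,1]$ onto the splines of order $q$ with simple knots at the multiples of $2^{-l}$. Set $Q_0=P_0$ and $Q_l=P_l-P_{l-1}$. For $j\in\mathbb N_0^d$ and finite $\Gamma\subset\mathbb N_0^d$, define
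$$Q_j=Q_{j_1}\otimes\dots\otimes Q_{j_d},\qquad P_\Gamma=\sum_{j\in\Gamma}Q_j.$$
For $t>0$ and $\kappa=\lceil d\log_2L\rceil$, let
$$\Lambda=\{j\in\mathbb N_0^d:\ h((j-\kappa1_{[d]})_+)\le t\},$$
and let $V$ be the range of $P_\Lambda$. This is a sum of tensor-product spline spaces, as in sparse grid methods [3]. The shift by $\kappa$ lets us treat densities $g$ that are only continuous. We use two values of $t$, defined by
$$\Delta_n2^{\beta t^*}=L^{-(d^2+3d+1)},\qquad t_0=\min\{t^*,L/(2+\beta_0)\}.\tag{3.1}$$
Both are of order $L$.

Let $(\phi_k)$ be an orthonormal basis of $V$. The prior is $f=\sum_k\theta_k\phi_k$ with $\theta\mid\sigma\sim\mathrm N(0,\sigma^2I)$, and the working model has $\mathrm N(0,\sigma^2)$ errors. The prior depends neither on $G$ nor on the design points. With $B=(\phi_k(X_i))_{i,k}$ and $H=B^TB+I$,
$$\theta\mid Y,\sigma\sim\mathrm N(H^{-1}B^TY,\ \sigma^2H^{-1}).$$
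The matrix $H/n$ represents the bilinear form
$$\langle u,v\rangle_n=\int uv\,dG_n+n^{-1}\int uv\,dx,\qquad u,v\in V.$$

As in [19], we either replace $\sigma^2$ by $\hat\sigma^2=n^{-1}Y^T(BB^T+I)^{-1}Y$, or give it an $\mathrm{IG}(b_1/2,b_2/2)$ prior. In the second case $\mathrm E(\sigma^2\mid Y)=(b_2+n\hat\sigma^2)/(b_1+n-2)$. Since $\hat\sigma^2\le Y^TY/n$, in both cases
$$\sup_{f_0\in\mathcal F}\mathrm E_0\mathrm E(\sigma^2\mid Y)\lesssim1.\tag{3.2}$$

## 4. Lower bounds and posterior contraction rates

**Theorem 4.1 (Lower bounds).** Let $r$ be admissible.

(a) If the errors are Gaussian, then for every design and every estimator $\hat T$,
$$\sup_{f_0\in\mathcal F}\mathrm E_0\|\hat T-D^rf_0\|_2^2\gtrsim n^{-2\tau(r)}.$$
This also holds for random designs independent of the errors.

(b) Let $G$ be uniform, and fix $j,j'\in K$ with $j\ne0$. There are a design with $\operatorname{disc}(X)\le\Delta_n$ and a function $f_n\in\mathcal F$ that vanishes at every design point and satisfies
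$$\|D^rf_n\|_2\gtrsim\Delta_n^{(1-r\cdot j)/|j\vee j'|}.$$

Part (a) is a standard hypercube bound. In part (b), the data have the same law under $f_n$ and $-f_n$, whatever the error distribution. Hence (b) also limits the uniform contraction rate of any posterior, and the diameter of any confidence set whose uniform coverage exceeds $1/2$.

**Theorem 4.2 ($L_\infty$-contraction).** Under Assumption 1, the following hold for every admissible $r$, uniformly over $f_0\in\mathcal F$ and over the designs.

(a) If $t=t_0$, then
$$\{\mathrm E_0\mathrm E(\|D^rf-D^rf_0\|_\infty^2\mid Y)\}^{1/2}\le\ell_n\big(n^{-1/(2+\beta_0)}+\Delta_n^{1/\beta}\big)^{1-\nu(r)}.$$

(b) If $t=t^*$ and $\Gamma=\{j\in\Lambda:2h(j)+|j|\le L\}$, then
$$\{\mathrm E_0\mathrm E(\|D^rP_\Gamma f-D^rf_0\|_\infty^2\mid Y)\}^{1/2}\le\ell_n\big(n^{-\tau(r)}+\Delta_n^{(1-\nu(r))/\beta}\big).$$

Markov's inequality turns these bounds into contraction rates, and Jensen's inequality turns them into risk bounds for the posterior means. Part (b) projects the posterior draws, a device used for shape constraints in [9]. Neither procedure depends on $r$.

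For Gaussian errors and uniform $G$, define
$$\mathcal R_{n,p}(r)=\sup_{\operatorname{disc}(X)\le\Delta_n}\ \inf_{\hat T}\ \sup_{f_0\in\mathcal F}\big(\mathrm E_0\|\hat T-D^rf_0\|_p^2\big)^{1/2}.$$
Theorems 4.1 and 4.2(b) give the following at once.

**Corollary 4.3 (Minimax rate).** Let $2\le p\le\infty$, and let $r$ be admissible. Suppose that
$$r\cdot j=\nu(r)\quad\text{and}\quad|j\vee j'|=\beta\qquad\text{for some }j,j'\in K.\tag{4.1}$$
Then, for some constant $C$,
$$\psi_n\lesssim\mathcal R_{n,p}(r)\lesssim(\log n)^C\psi_n,\qquad \psi_n=n^{-\tau(r)}+\Delta_n^{(1-\nu(r))/\beta}.$$
Condition (4.1) always holds for $r=0$, in which case $\psi_n=n^{-1/(2+\beta_0)}+\Delta_n^{1/\beta}$.

So for $0<\delta<1$, discrepancy $n^{-\delta}$ guarantees the best exponent for $f$ if and only if $\delta\ge\beta/(2+\beta_0)$. Random designs have discrepancy of order $n^{-1/2}$, yet they never incur the second term of $\psi_n$. We record this for comparison, using a projection estimator of the type studied in [12].

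**Proposition 4.4.** Replace the fixed design in Assumption 1 by an i.i.d. sample from a known $G$, independent of the errors. There is an estimator $\hat f$ such that, for every admissible $r$,
$$\sup_{f_0\in\mathcal F}\mathrm E_0\|D^r\hat f-D^rf_0\|_\infty^2\lesssim(\log n)^Cn^{-2\tau(r)}.$$

## 5. Rates for particular classes

### 5.1. Classical classes

Let $d\ge2$. For $\alpha_1,\dots,\alpha_d\in\mathbb N$, write $s=\sum_k1/\alpha_k$. In the table below, $K$ is respectively a box, a simplex and a union of $m$-dimensional cubes.

| Class | $A$ | $\beta_0$ | $\beta$ |
|---|---|---|---|
| Usual anisotropic Hölder ($m=d$) | $\sum_ka_k/\alpha_k\le1$ | $s$ | $s$ |
| Mixed smoothness ($m=d$) | $\max_ka_k\le\alpha$ | $1/\alpha$ | $2/\alpha$ |
| Interactions of order $m$ | $\sum_ka_k\le\alpha$ | $m/\alpha$ | $\min(2m,d)/\alpha$ |

The last class includes additive models. For it, the $L_2$-rate has no logarithmic factor.

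**Proposition 5.1.** For interactions of order $m$ and smoothness $\alpha\in\mathbb N$,
$$\mathcal R_{n,2}(0)\asymp n^{-\alpha/(2\alpha+m)}+\Delta_n^{\alpha/\min(2m,d)}.$$

If $\beta>2+\beta_0$, even discrepancy $n^{-1+o(1)}$ does not guarantee the best exponent. For example, take Lipschitz functions of six variables with interactions of order three. Random designs give the exponent $1/5$, while some designs of discrepancy $n^{-1+o(1)}$ allow only $1/6$.

### 5.2. The space of Yoo and Ghosal

The norm in [19, Definition 2.1] bounds $D^af$ whenever $\sum_la_l/\alpha_l<1$. It also bounds the derivative obtained by raising any one entry $a_k$ of such an index to $\alpha_k$. On $[0,1]$ we have $\|\varphi^{(i)}\|_\infty\lesssim\|\varphi\|_\infty+\|\varphi^{(\alpha_k)}\|_\infty$ for $i\le\alpha_k$. Their norm is therefore equivalent to $\max_{a\in A}\|D^af\|_\infty$ with
$$A=\Big\{a\in\mathbb N_0^d:\ \text{for some }k,\ a_k\le\alpha_k\ \text{and}\ \sum_{l\ne k}a_l/\alpha_l<1\Big\}.\tag{5.1}$$

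Let $\rho=\sum_kr_k/\alpha_k<1$ and $J_n=(n/\log n)^{s/(2+s)}$. Theorem 4.4 of [19] gives the $L_\infty$-contraction rate
$$\epsilon_{n,r}=(\log n/n)^{(1-\rho)/(2+s)}=J_n^{-(1-\rho)/s}$$
for $D^rf$, under the design condition
$$\operatorname{disc}(X)=o(1/J_n).\tag{5.2}$$

**Theorem 5.2.** Let $d\ge1$, $m=d$ and $\rho<1$, and let $A$ be given by (5.1).

(a) Suppose that $r$ has at most one nonzero entry, and that either $d\le2$ or at most one $\alpha_k$ exceeds one. Then $\epsilon_{n,r}$ cannot be improved. For every positive sequence $\epsilon_n'=o(\epsilon_{n,r})$, there are designs satisfying (5.2) with uniform $G$, and functions $f_n\in\mathcal F$ vanishing on them, such that $\|D^rf_n\|_2/\epsilon_n'\to\infty$.

(b) In every other case there is $\eta>0$ such that the posterior of Section 3, with $\Delta_n=1/J_n$ and $t=t_0$, contracts for $D^rf$ in $L_\infty$ at the rate $n^{-\eta}\epsilon_{n,r}$. This holds uniformly over $\mathcal F$, for sub-Gaussian errors, for every $G$ with positive continuous density, and for all designs satisfying (5.2).

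The exponents are explicit when $d\ge2$ and all $\alpha_k$ equal $\alpha$. If $j_{(1)}\ge j_{(2)}$ are the two largest entries of $j$, then
$$h(j)=\alpha j_{(1)}+(\alpha-1)j_{(2)}.$$
Each $j$ is a nonnegative combination of the indicator vectors of its upper level sets, and $h$ is additive along this decomposition. So the maxima defining $\beta(S)$, $\nu$ and $\tau$ are attained at multiples of indicator vectors. Comparing these gives $\beta(S)=1/\alpha$ for $|S|=1$ and $\beta(S)=|S|/(2\alpha-1)$ otherwise. Hence
$$\beta_0=\frac d{2\alpha-1},\qquad \beta=\frac2\alpha\ \ (d=2),\qquad \beta=\frac1\alpha+\frac{d-1}{2\alpha-1}\ \ (d\ge3).$$
Likewise, for admissible $r$ with largest entry $r_{\max}$,
$$\nu(r)=\max\Big\{\frac{r_{\max}}\alpha,\frac{|r|}{2\alpha-1}\Big\},\qquad \tau(r)=\min\Big\{\frac{\alpha-r_{\max}}{2\alpha+1},\frac{2\alpha-1-|r|}{4\alpha-2+d}\Big\}.$$

Let $d\ge3$, and choose $k$ with $r_k=r_{\max}$. The vectors $e_k/\alpha$ and $1_{[d]}/(2\alpha-1)$ satisfy (4.1) in one order or the other. Corollary 4.3 therefore covers every $r$ with $r_{\max}<\alpha$ and $|r|<2\alpha-1$, which includes the range $|r|<\alpha$ of [19].

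Moreover, the inequality $s/(2+s)\ge\beta/(2+\beta_0)$ reduces to $(\alpha-1)\{2\alpha(d-1)-d\}\ge0$, which is true. So for $d\ge3$ the optimal exponent for $f$ under (5.2) is
$$\frac{2\alpha-1}{4\alpha-2+d}.$$
For $d=2$, random designs attain this exponent too, but (5.2) guarantees only $\alpha/(2\alpha+2)$.

## 6. Proofs

We use some standard properties of splines. The inverse of the B-spline Gram matrix decays geometrically away from the diagonal [5, 14]. Consequently the kernel of $P_l$ satisfies
$$|P_l(x,y)|\lesssim2^l\exp(-c2^l|x-y|)\tag{6.1}$$
for some $c>0$, and the $P_l$ are uniformly bounded on every $L_p$. The inverse inequalities for polynomials on each knot cell then give, for $1\le p\le\infty$ and $\max_ka_k\le q-2$,
$$\|D^aQ_ju\|_p\lesssim2^{a\cdot j}\|u\|_p,\qquad\|D^aQ_ju\|_\infty\lesssim2^{a\cdot j+|j|/p}\|u\|_p.\tag{6.2}$$
Jackson's inequality for splines [6] gives
$$\|Q_l\varphi\|_\infty\lesssim2^{-il}\|\varphi^{(i)}\|_\infty,\qquad l\ge1,\ 0\le i\le q.\tag{6.3}$$
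The function $D^aQ_ju$ is a polynomial on each of $2^{|j|}$ cells. Its supremum norm is therefore at most a constant times its largest absolute value on a fixed set of at most $q^d2^{|j|}$ points, which we call the *norming points*.

Finally, for $t\le t^*$ and $j\in\Lambda$, the definitions and (3.1) give
$$|\Lambda|\lesssim L^d,\qquad j_S\le\beta(S)t+\kappa|S|,\qquad r\cdot j\le\nu(r)t+\kappa|r|,\qquad2^{|j|}\le1/\Delta_n\le n.\tag{6.4}$$

**Lemma 6.1.** Let $f\in\mathcal F$, let $r$ be admissible, and let $0<t\lesssim L$. Then $D^rf=\sum_jD^rQ_jf$ uniformly, and
$$\sum_{h(j)>t}\|D^rQ_jf\|_\infty\lesssim L^d2^{-(1-\nu(r))t},\qquad\sum_{2h(j)+|j|>L}\|D^rQ_jf\|_\infty\lesssim L^dn^{-\tau(r)}.$$

*Proof.* If $h(j)=\infty$, then $Q_jf=0$, because $Q_l$ annihilates constants for $l\ge1$. Otherwise choose $a\in A$ with $a\cdot j=h(j)$. Since $A$ is downward closed, we may take $a_k=0$ whenever $j_k=0$. Applying (6.3) in each variable with $j_k\ge1$ gives $\|Q_jf\|_\infty\lesssim2^{-h(j)}$. This is immediate for smooth $f$ and extends to $\mathcal F$ by dilation and mollification. By (6.2),
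$$\|D^rQ_jf\|_\infty\lesssim2^{r\cdot j-h(j)}\le2^{-(1-\nu(r))h(j)}.$$
As $h(j)\ge\max_kj_k$, at most $(u+1)^d$ indices satisfy $h(j)\le u$. This proves the first bound and the uniform convergence. The sum equals $D^rf$ because $\sum_jQ_jf=f$ in $L_2$.

If $\lambda=2h(j)+|j|$ is finite and exceeds $L$, then (2.2) applied to $j/\lambda$ gives $h(j)-r\cdot j\ge\tau(r)\lambda\ge\tau(r)L$. Use this for the $O(L^d)$ indices with $h(j)\le L/(1-\nu(r))$, and use the first bound for the others. ∎

**Proof of Theorem 4.1.** For $T\ge1$ and $j\ne0$ with $h(j)<\infty$, define $N=N(T,j)$ by
$$N_k=\lceil T^{j_k}\rceil\ \text{ if }j_k+r_k>0,\qquad N_k=0\ \text{ otherwise}.$$
Then $N$ has at most $m$ nonzero entries. With $N^a=\prod_kN_k^{a_k}$ and $0^0=1$, we have
$$N^a\lesssim T^{h(j)}\quad(a\in A),\qquad N^r\ge T^{r\cdot j}.\tag{6.5}$$

(a) Let $j$ attain the maximum in the definition of $\tau(r)$. Then $2h(j)+|j|=1$ and $h(j)-r\cdot j=\tau(r)$. Take $N=N(n,j)$ and $U=\{k:N_k>0\}$. Cut each direction $k\in U$ into $N_k$ equal intervals, which produces $N_*\asymp n^{|j|}$ cells. Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$, and place on cell $i$ the bump
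$$c\,n^{-h(j)}\prod_{k\in U}\varphi(N_kx_k-i_k).$$
For small $c$, (6.5) shows that the sum of any subset of these bumps belongs to $\mathcal F$. Give these sums the uniform prior.

For any design, at least half of the cells contain at most $2n/N_*$ points. Switching the bump on such a cell changes the law of the data by a Kullback–Leibler divergence of order at most $n^{1-2h(j)-|j|}=1$. It changes $D^rf$ on that cell by a function of squared $L_2$-norm at least of order $n^{-2\tau(r)}/N_*$.

Assouad's argument [18, Chapter 2], summed over these cells, bounds the Bayes risk below by a multiple of $n^{-2\tau(r)}$. The prior does not depend on the design, so the bound can be averaged over a random design.

(b) Define $T$ by $T^{|j\vee j'|}=2/\Delta_n$. Put $N=N(T,j)$. Let $N_k'=\lceil T^{j_k'}\rceil$ if $j_k'>0$, and $N_k'=0$ otherwise. Set
$$f_n(x)=cT^{-1}\{\sin(2\pi N\cdot x)+\sin(2\pi N'\cdot x)\}.$$
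The first inequality in (6.5) also holds for $N'$ and $j'$. Hence $f_n\in\mathcal F$ for small $c$.

Let $M=N+N'$. Then $f_n(x)=0$ whenever $M\cdot x\in\mathbb Z$, and $\prod_{k:M_k>0}M_k\ge T^{|j\vee j'|}$. By Lemma 7.1, this zero set contains a design with
$$\operatorname{disc}(X)\le\Delta_n/2+O(L^{2d}/n)\le\Delta_n.$$
The $r$th derivatives of the two sine waves are equal if $N=N'$ and orthogonal otherwise. Therefore
$$\|D^rf_n\|_2\gtrsim T^{-1}N^r\ge T^{-(1-r\cdot j)},$$
which is the stated bound. ∎

**Proof of Theorem 4.2.** Let $t\le t^*$ and $\Gamma\subset\Lambda$, and write $\nu=\nu(r)$. Let $\tilde f$ be the posterior mean, which does not depend on $\sigma$, and put $u=\mathrm E_0\tilde f-P_\Lambda f_0$. Then
$$P_\Gamma f-f_0=P_\Gamma(f-\tilde f)+P_\Gamma(\tilde f-\mathrm E_0\tilde f)+P_\Gamma u-(f_0-P_\Gamma f_0).\tag{6.6}$$

We begin with the two random terms. For $j\in\Gamma$, the functional $v\mapsto D^rQ_jv(x)$ on $V$ is represented in the basis $(\phi_k)$ by a vector $z$. By (6.2), its Euclidean norm satisfies $\|z\|\lesssim2^{r\cdot j+|j|/2}$. Lemma 7.3(a) gives $z^TH^{-1}z\lesssim\|z\|^2/n$.

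Given $Y$ and $\sigma$, the value of this functional at $f-\tilde f$ is centered normal with variance $\sigma^2z^TH^{-1}z$. Its value at $\tilde f-\mathrm E_0\tilde f$ is $z^TH^{-1}B^T\varepsilon$. This is sub-Gaussian, with variance proxy at most a constant times
$$z^TH^{-1}B^TBH^{-1}z\le z^TH^{-1}z.$$
Apply the sub-Gaussian maximal inequality over the $O(n)$ norming points, use (3.2), and sum over $j\in\Gamma$. After differentiation, the first two terms of (6.6) have root mean square supremum norm at most a constant times
$$L^{d+1/2}\,n^{-1/2}\max_{j\in\Gamma}2^{r\cdot j+|j|/2}.$$

For the third term, the normal equations give $\langle\mathrm E_0\tilde f,v\rangle_n=\int f_0v\,dG_n$ for $v\in V$. Hence
$$\langle u,v\rangle_n=\int(f_0-P_\Lambda f_0)v\,dG_n-n^{-1}\int f_0v\,dx.$$
Every $j\notin\Lambda$ has $h(j)>t$, so Lemma 6.1 gives $\|f_0-P_\Lambda f_0\|_\infty\lesssim L^d2^{-t}$. Lemmas 7.2(b) and 7.3(b) now yield $\|u\|_\infty\le\ell_n(2^{-t}+n^{-1})$. By (6.2) and (6.4),
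$$\|D^rP_\Gamma u\|_\infty\le\ell_n\Big(2^{-(1-\nu)t}+n^{-1}\max_{j\in\Gamma}2^{r\cdot j}\Big).$$
The total root mean square error is thus at most
$$\ell_n\Big(2^{-(1-\nu)t}+n^{-1/2}\max_{j\in\Gamma}2^{r\cdot j+|j|/2}\Big)+\sum_{j\notin\Gamma}\|D^rQ_jf_0\|_\infty.\tag{6.7}$$

For (a), take $\Gamma=\Lambda$ and $t=t_0$. By (6.4), the maximum in (6.7) is at most $\ell_n2^{\nu t+\beta_0t/2}$. By (3.1), $n^{-1/2}2^{\beta_0t/2}\le2^{-t}$. Together with Lemma 6.1, this bounds (6.7) by $\ell_n2^{-(1-\nu)t_0}$, which proves (a).

For (b), the definition of $\Gamma$ and (2.2) bound the maximum by $n^{1/2-\tau(r)}$. Every $j\notin\Gamma$ satisfies $h(j)>t^*$ or $2h(j)+|j|>L$, so Lemma 6.1 controls the last sum. Since $2^{-t^*}\le\ell_n\Delta_n^{1/\beta}$, the assertion follows. ∎

**Proof of Proposition 4.4.** Let $Q_j(x,y)$ be the kernel of $Q_j$, and put
$$\hat f(x)=\sum_{2h(j)+|j|\le L}\ \frac1n\sum_{i=1}^n\frac{Y_i\,Q_j(x,X_i)}{g(X_i)}.$$
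The $j$th term is unbiased for $Q_jf_0(x)$. By Lemma 6.1, the bias of $D^r\hat f$ is $O(L^dn^{-\tau(r)})$.

By (6.2) and duality, $D_x^rQ_j(x,\cdot)$ has $L_2$-norm $O(2^{r\cdot j+|j|/2})$ and supremum norm $O(2^{r\cdot j+|j|})$. Since the errors are sub-Gaussian, the differentiated summands satisfy Bernstein's moment condition with these two scales. Bernstein's inequality over the $O(n)$ norming points bounds the root mean square supremum norm of the centered $j$th term by a multiple of
$$2^{r\cdot j}\big\{(2^{|j|}L/n)^{1/2}+2^{|j|}L/n\big\}\lesssim Ln^{-\tau(r)}.$$
Here we used $2^{|j|}\le n$ and (2.2). There are $O(L^d)$ terms, so the result follows. ∎

**Proof of Proposition 5.1.** The lower bound is part of Corollary 4.3. For the upper bound, let $\Pi_S$ apply $P_l$ in the variables of $S$ and $P_0$ in the others. Let $W$ be the sum of the ranges of the $\Pi_S$ with $|S|=m$. Then $\dim W\lesssim2^{lm}$.

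The projection onto $W$ is $I-\prod_{|S|=m}(I-\Pi_S)$. This is a signed sum of a bounded number of projections $\Pi_S$ with $|S|\le m$. Hence, for $w\in W$ and $U\subset[d]$,
$$\|D^{1_U}w\|_2\lesssim2^{l\min(|U|,m)}\|w\|_2.$$
Apply (7.1) below to $w^2$ and use Leibniz's rule. This gives $\int w^2dG_n\ge\|w\|_2^2/2$, provided that $\Delta_n2^{l\min(2m,d)}$ is below a small constant $c$.

By inclusion–exclusion, $f_0$ is a fixed linear combination of the functions obtained from it by setting all but at most $m$ variables to zero. Applying Jackson's inequality to each of them gives $v\in W$ with $\|f_0-v\|_\infty\lesssim2^{-l\alpha}$. The least squares estimator $\hat f$ on $W$ therefore satisfies
$$\mathrm E_0\|\hat f-v\|_2^2\le2\,\mathrm E_0\int(\hat f-v)^2dG_n\lesssim2^{-2l\alpha}+2^{lm}/n.$$
It remains to take the largest $l$ with $2^l\le\min\{n^{1/(2\alpha+m)},(c/\Delta_n)^{1/\min(2m,d)}\}$. ∎

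**Proof of Theorem 5.2.** Since $\alpha_ke_k\in A$, we have $K\subset\prod_k[0,1/\alpha_k]$. Hence $\beta_0\le\beta\le s$ and $\nu(r)\le\rho<1$. Put $j^S=\sum_{k\in S}e_k/\alpha_k$. We claim that
$$j^S\in K\quad\Longleftrightarrow\quad|S|\le1\ \text{ or }\ \alpha_k=1\text{ for all }k\in S.\tag{6.8}$$

If the right side holds, every $a\in A$ has at most one nonzero entry in $S$, and so $a\cdot j^S\le1$. If it fails, choose distinct $k,l\in S$ with $\alpha_l\ge2$. Then $a=\alpha_ke_k+e_l$ belongs to $A$, and $a\cdot j^S>1$. This proves (6.8).

Because $K$ is downward closed, $\beta=s$ holds if and only if $j^S,j^{S^c}\in K$ for some $S$. By (6.8), this means that $d\le2$ or that at most one $\alpha_k$ exceeds one.

Similarly, $\nu(r)=\rho$ holds if and only if $j^S\in K$ for $S=\{k:r_k>0\}$. On this set $\alpha_k>r_k\ge1$. So by (6.8), the condition means that $r$ has at most one nonzero entry. Case (a) is therefore exactly the case in which $\beta=s$ and $\nu(r)=\rho$.

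In that case choose a split with $j^S,j^{S^c}\in K$, labeled so that $S$ is nonempty and contains the support of $r$. Apply Theorem 4.1(b) with $j=j^S$, $j'=j^{S^c}$ and $\Delta_n=\omega_n/J_n$, where $1/\log n\le\omega_n\to0$. The resulting designs satisfy (5.2), and
$$\|D^rf_n\|_2\gtrsim\omega_n^{(1-\rho)/s}\epsilon_{n,r}.$$
Letting $\omega_n\to0$ slowly enough proves (a).

In all other cases, Theorem 4.2(a) gives contraction at the rate $n^{-\zeta+o(1)}$, where
$$\zeta=(1-\nu(r))\min\Big\{\frac1{2+\beta_0},\ \frac s{(2+s)\beta}\Big\}.$$
The minimum is at least $1/(2+s)$, and strictly larger if $\beta<s$. Since $\beta<s$ or $\nu(r)<\rho$, we obtain $\zeta>(1-\rho)/(2+s)$. This proves (b). ∎

## 7. Appendix

The first lemma uses the Beck–Fiala theorem [2] in the following form. Let real numbers $w_i$ be indexed by a finite set, and let a family of subsets be given in which each index occurs at most $D$ times. Then there are integers $n_i$ with $|n_i-w_i|<1$ such that $|\sum_{i\in E}(n_i-w_i)|\le D$ for every member $E$ of the family. Using combinatorial discrepancy to discretize a measure is a known method; see [1].

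**Lemma 7.1.** Let $G$ be uniform and $M\in\mathbb N_0^d\setminus\{0\}$. The set $Z=\{x\in[0,1)^d:M\cdot x\in\mathbb Z\}$ contains $n$ points, repetitions allowed, with
$$\operatorname{disc}(X)\le\prod_{k:M_k>0}M_k^{-1}+O(L^{2d}/n).$$
The implied constant depends only on $d$.

*Proof.* The set $Z$ is a closed subgroup of the torus. Let $\mu$ be its Haar probability measure, and let $U=\{k:M_k>0\}$.

For $k\in U$, the measure $\mu$ is invariant under translation by $e_k/M_k$. Deleting coordinate $k$ maps $Z$ onto the $(d-1)$-dimensional torus, so the other coordinates are jointly uniform under $\mu$. It follows that $\mu$ agrees with Lebesgue measure on every box whose $k$th side is $[0,i/M_k)$ for an integer $i$.

Given a box $[0,x)$, split each side $k\in U$ at $\lfloor M_kx_k\rfloor/M_k$. The two measures agree on all the resulting boxes except possibly one, whose sides in $U$ are shorter than $1/M_k$. That box has $\prod_{k\in U}M_k$ disjoint translates under shifts that preserve both measures. So both of its masses lie in $[0,\prod_{k\in U}M_k^{-1}]$, and
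$$\Big|\mu([0,x))-\prod_kx_k\Big|\le\prod_{k\in U}M_k^{-1}.$$

Now let $b=\lceil L\rceil$ and partition $[0,1)^d$ into cubes $I$ of side $2^{-b}$. In each cube of positive $\mu$-mass choose a point of $Z$, and put $w_I=n\mu(I)$. Each cube lies in $(b+1)^d$ products of dyadic intervals of length at least $2^{-b}$. The Beck–Fiala theorem rounds the $w_I$ to nonnegative integer multiplicities, with error at most $(b+1)^d$ on each such product. Adding or deleting at most $(b+1)^d$ points of $Z$ makes the total equal to $n$.

A box $[0,y)$ with $y$ on the grid is a disjoint union of at most $b^d$ dyadic products. Its empirical mass therefore differs from its $\mu$-mass by $O(b^{2d}/n)$. Finally, any set $[0,x]\cap[0,1)^d$ lies between two such boxes whose volumes differ by at most $d2^{-b}\le d/n$. ∎

In the next two lemmas, Assumption 1 holds and $0<t\le t^*$. The exponent $\beta$ enters through the cross terms of Leibniz's rule.

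**Lemma 7.2.** Let $u,v\in V$, $1\le p\le\infty$ and $1/p+1/p'=1$. Then

(a) $\big|\int uv\,d(G_n-G)\big|\lesssim L^{-d-1}\|u\|_p\|v\|_{p'}$;

(b) $\int|v|\,dG_n\lesssim L^d\|v\|_1$.

*Proof.* Write $\partial_U=D^{1_U}$. If all the $\partial_Uw$ are continuous, then
$$w(x)=\sum_{U\subset[d]}(-1)^{|U|}\int_{\prod_{k\in U}[x_k,1]}\partial_Uw(y,1)\,dy,$$
where $(y,1)$ has its coordinates outside $U$ equal to one. Integrate this identity against $G_n-G$. The term $U=\emptyset$ vanishes. By Fubini's theorem, each other term is at most $\Delta_n\int|\partial_Uw(y,1)|\,dy$ in absolute value. This is the Koksma–Hlawka inequality [7]. Using $|\varphi(1)|\le\|\varphi\|_1+\|\varphi'\|_1$ in each variable outside $U$, we obtain
$$\Big|\int w\,d(G_n-G)\Big|\lesssim\Delta_n\sum_{U\subset[d]}\|\partial_Uw\|_1.\tag{7.1}$$

Take $w=uv$, so that $\partial_Uw=\sum_{S\subset U}\partial_Su\,\partial_{U\setminus S}v$. By (6.2) and (6.4),
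$$\|\partial_Su\|_p\le\sum_{j\in\Lambda}\|\partial_SQ_ju\|_p\lesssim L^d2^{\beta(S)t+\kappa|S|}\|u\|_p,$$
and similarly for $v$. We have $\beta(S)+\beta(U\setminus S)\le\beta$ and $2^{d\kappa}\lesssim L^{d^2}$. Hölder's inequality therefore bounds (7.1) by a multiple of
$$\Delta_n2^{\beta t}L^{d^2+2d}\|u\|_p\|v\|_{p'}.$$
Part (a) now follows from (3.1).

For (b), fix $j\in\Lambda$. On each knot cell $I$ of level $j$, the function $Q_jv$ is a polynomial, so $\sup_I|Q_jv|\lesssim2^{|j|}\int_I|Q_jv|$. By (6.4),
$$G_n(I)\le G(I)+2^d\Delta_n\lesssim2^{-|j|}.$$
Thus $\int|Q_jv|\,dG_n\lesssim\|Q_jv\|_1\lesssim\|v\|_1$. Summing over $j\in\Lambda$ proves (b). ∎

**Lemma 7.3.** For $u\in V$,

(a) $\langle u,u\rangle_n\gtrsim\|u\|_2^2$;

(b) $\|u\|_\infty\le\ell_n\sup\{\langle u,v\rangle_n:\ v\in V,\ \|v\|_1\le1\}$.

*Proof.* By Lemma 7.2(a),
$$\Big|\langle u,v\rangle_n-\int uvg\Big|\lesssim L^{-d-1}\|u\|_p\|v\|_{p'}.\tag{7.2}$$
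Since $g$ is bounded below, the case $p=2$ gives (a).

For (b), suppose first that $g=1$. Choose $w$ with $\|w\|_1=1$ and $\int uw\ge\|u\|_\infty/2$, and put $v=P_\Lambda w$. Then $\|v\|_1\lesssim L^d$ and $\int uv=\int uw$. By (7.2), $\langle u,v\rangle_n\ge\|u\|_\infty/4$. This proves (b) with $\ell_n=O(L^d)$.

For general $g$, fix $2<p<\infty$. We need two properties of $P_\Lambda$.

First, its norm on $L_{p'}$ is at most a constant $C_p$ that does not depend on $\Lambda$. Indeed, the orthonormal spline system of any fixed order associated with a dense sequence of simple knots is an unconditional basis of $L_{p'}[0,1]$ [13, Theorem 1.1]. Hence the operators $\sum_l\pm Q_l$ are uniformly bounded on $L_{p'}$, and so are their $d$-fold tensor products, each of which is its own inverse. Averaging over the signs and applying Khintchine's inequality in each coordinate gives
$$\|w\|_{p'}\asymp\Big\|\Big(\sum_j|Q_jw|^2\Big)^{1/2}\Big\|_{p'}.$$
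This implies the bound on $P_\Lambda$.

Second, for any fixed polynomial $\varphi$, viewed as a multiplication operator,
$$\|P_\Lambda\varphi-\varphi P_\Lambda\|_{L_{p'}\to L_{p'}}=O(1/L).\tag{7.3}$$
By the product rule for commutators, it suffices to treat $\varphi(x)=x_k$. Every nonempty section of $\Lambda$ in direction $k$ has the form $\{0,\dots,l\}$ with $l\ge\kappa$. Thus $P_\Lambda$ is a sum of $O(L^{d-1})$ operators $P_l\otimes Q_i$ with $l\ge\kappa$, where $Q_i$ acts on the other variables. The commutator of $P_l$ with $x$ has kernel $P_l(x,y)(y-x)$. By (6.1) and Schur's test, its norm is $O(2^{-l})$. The total is $O(L^{d-1}2^{-\kappa})=O(1/L)$, which proves (7.3).

Now choose $w$ with $\|w\|_{p'}=1$ and $\int uw=\|u\|_p$, and put $v_0=P_\Lambda w$. Then $\|v_0\|_{p'}\le C_p$ and $\int uv_0=\|u\|_p$. By the Weierstrass theorem, fix a polynomial $\varphi$ with $\|g\varphi-1\|_\infty\le1/(2C_p)$, and let $v=P_\Lambda(\varphi v_0)$. We have $\|v\|_1\le\|v\|_{p'}\lesssim1$, and (7.3) gives $\|v-\varphi v_0\|_{p'}=O(1/L)$. Consequently
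$$\int uvg\ge\{\tfrac12-O(1/L)\}\|u\|_p,$$
and (7.2) gives $\langle u,v\rangle_n\ge\|u\|_p/4$.

Finally, (6.2) and (6.4) give $\|u\|_\infty\lesssim L^dn^{1/p}\|u\|_p$. The smallest valid factor in (b) is therefore $O(L^dn^{1/p})$ for every fixed $p$, and hence is $n^{o(1)}$. ∎
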